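\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title[Backward Error Analysis for Controlled Diffusions]
{Backward Error Analysis of Discrete-Time Approximations of Controlled Diffusions without Lyapunov Conditions}
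\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Markov chain approximations of controlled diffusions in $\Rd$ over long horizons, with no Lyapunov condition. The coefficients and the running cost are bounded and Lipschitz. The noise is uniformly nondegenerate and may be controlled. For a uniformly consistent chain with small error $\delta$, we prove that the normalized discounted value lies, up to $O(\delta)$, between the values of two diffusion problems whose drifts differ from the given one by $O(\delta)$ in every $\cC^k$ norm. The constants do not depend on the discount rate $\alpha\in(0,1]$. For sample-and-hold control with period $h$ and uncontrolled noise one can take $\delta=\sqrt h$, and this order is sharp. For the average cost criterion with near-monotone cost we deduce an equivalence theorem: the optimal costs of all consistent approximations converge to the true one if and only if the latter is continuous under smooth perturbations of the drift. The drifts for which this fails form a meagre set. That set can be nonempty. We construct a smooth near-monotone problem in the plane, stabilized by a constant action, in which sampling loses a fixed amount however small $h$ is.
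\end{abstract}
\maketitle

\section{Introduction}
This paper asks when the long-run optimal cost of a controlled diffusion can be computed from a discrete-time model, if some controls may destabilize the system.

\subsection{Literature Review}
Locally consistent Markov chains are the standard approximations of controlled diffusions \cite{KD}. Rates for piecewise constant controls were obtained by Krylov \cite{Kr99} and improved in \cite{JPR}; see \cite{PZZ} for recent work with entropy regularization. These estimates concern a fixed horizon or a fixed discount rate. For the average cost, the classical theory works in a bounded domain \cite{KD}.

The closest work is that of Pradhan and Y\"uksel \cite{PY}. They sample a diffusion in $\Rd$ with period $h$ and hold the action between samples. They show that optimal policies of the resulting chain become optimal for the diffusion as $h\to0$. For the average cost they assume a geometric Lyapunov inequality under \emph{every} action. The same assumption underlies the learning results of Bayraktar, Kara, Pradhan and Y\"uksel \cite{BKPY}. It excludes problems in which the controller has to stabilize the system. Ergodic control treats such problems through near-monotone costs, which penalize escape to infinity \cite{BG,ABG}. The results of \cite{PY,BKPY} do not cover this case.

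Several known ideas lie behind our approach. For deterministic systems, discretization has been treated as a bounded disturbance by Gr\"une \cite{Gr}; see also \cite{CLSS} on sampled stabilization. Weak backward error analysis of uncontrolled equations with smooth coefficients goes back to \cite{Sh,DF}. Krylov's method of shaking the coefficients \cite{Kr00} compares a scheme with a perturbed control problem. Lyapunov functions with regular logarithms are used in \cite{RRS} to preserve ergodicity under roundoff. Continuity of optimal costs in the model is studied in \cite{PYrob}.

\subsection{Contributions}
Without stability, the error of an approximation need not be small uniformly in the horizon. We show that the \emph{backward} error is. Throughout, the data are bounded and Lipschitz and the noise is uniformly nondegenerate. Here \cite{PY} needs only local nondegeneracy and a locally Lipschitz cost. On the other hand, we allow controlled noise and any chain satisfying the consistency condition \eqref{cons}.

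\begin{itemize}
\item \emph{Backward error.} Up to an additive $O(\delta)$, discretization changes the normalized discounted value no more than a smooth change of size $O(\delta)$ in the drift, uniformly in $\alpha\in(0,1]$ (Theorem~\ref{Tback}). No stability, mixing or near-monotonicity is assumed. For sampling with uncontrolled noise the size is $\sqrt h$, which is sharp (Theorem~\ref{Tsharp}). Theorem~\ref{Terg} is the average cost version for near-monotone costs.
\item \emph{Equivalence.} For a near-monotone problem, all consistent approximations converge if and only if the optimal average cost is continuous in the drift (Theorem~\ref{Tequiv}). This is an analogue of the Lax--Richtmyer theorem \cite{LR}. Theorem~\ref{TequivD} is the version for discounted costs.
\item \emph{Convergence.} For near-monotone problems the continuity condition holds outside a meagre set of drifts (Theorem~\ref{Tgen}). It also holds whenever some action gives a uniformly inward drift at each distant point (Theorem~\ref{Tin}). Optimal policies of the sampled chain are then near optimal for the diffusion.
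\item \emph{A sampling gap.} The average cost theorems of \cite{PY} become false if their Lyapunov condition is replaced by near-monotonicity. This remains so if the data are smooth and a constant action is stabilizing (Theorem~\ref{Tgap}).
\end{itemize}

The main difficulty is that the derivatives of the value function $u$ admit no bound uniform in $\alpha$. A drift perturbation $g$ changes the Bellman equation by $g\cdot\nabla u$, which vanishes at critical points, whereas the truncation error involves higher derivatives. We choose $g$ by a fixed point argument so that it acts where $|\nabla u|$ is close to a weighted maximum. A barrier function then spreads its effect over the whole space (Theorem~\ref{Tstrict}).

\subsection*{Notation}
\begin{itemize}
\item $B_r(x)$ is the open ball, $B_r=B_r(0)$, and $\jx=(1+|x|^2)^{1/2}$.
\item $\|f\|_{1,\gamma;x}$ is the $\cC^{1,\gamma}$ norm of $f$ on $B_1(x)$.
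\item $\cC_b^\infty$ is the Fr\'echet space of vector fields on $\Rd$ for which all the norms $\|g\|_{\cC^k}=\sum_{j\le k}\|\nabla^jg\|_\infty$ are finite.
\end{itemize}

\section{Description of the problem}
Let $\Act$ be a compact metric space and consider
\begin{equation}\label{sde}
\D X_t=b(X_t,U_t)\,\D t+\sigma(X_t,U_t)\,\D W_t,\qquad X_0=x\in\Rd .
\end{equation}
Here $W$ is a $d$-dimensional Wiener process, and an admissible control $U$ is a progressively measurable $\Act$-valued process. The running cost is $c\ge0$, and $a=\frac12\sigma\sigma^{\mathsf T}$. For some $K\ge1$ we assume the following throughout.
\begin{itemize}
\item[(A1)] $b,\sigma,c$ are continuous, bounded by $K$, and $K$-Lipschitz in $x$ (matrices carry the Frobenius norm).
\item[(A2)] $a(x,\zeta)\ge K^{-1}I$ for all $(x,\zeta)\in\Rd\times\Act$.
\end{itemize}
Put
\[
\cL_\zeta\phi=\Tr\bigl(a(\cdot,\zeta)\nabla^2\phi\bigr)+b(\cdot,\zeta)\cdot\nabla\phi,\qquad
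\cH\phi=\min_{\zeta\in\Act}\bigl[\cL_\zeta\phi+c(\cdot,\zeta)\bigr].
\]

\noindent\textbf{Discounted Cost Criterion:} For $\alpha\in(0,1]$ let
\[
\cJ_\alpha(x,U)=\Exp\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,\D t,\qquad V_\alpha(x)=\inf_U\cJ_\alpha(x,U).
\]
The normalized value $\alpha V_\alpha$ lies in $[0,K]$.

\smallskip
\noindent\textbf{Ergodic Cost Criterion:} Let
\[
\cE(x,U)=\limsup_{T\to\infty}\frac1T\Exp\int_0^Tc(X_t,U_t)\,\D t,\qquad \cE^*=\inf_{x,U}\cE(x,U).
\]
The problem is \emph{near-monotone} if
\[
\cE^*<c_\infty:=\liminf_{|x|\to\infty}\min_\zeta c(x,\zeta).
\]

For $g\in\cC_b^\infty$ we write $V_\alpha^g$ and $\cE^*(g)$ for the optimal costs of the model with drift $b(x,\zeta)+g(x)$. Its Bellman operator is $\cH^g\phi=\cH\phi+g\cdot\nabla\phi$.

We use two classical estimates. The first is the regularity theory for uniformly elliptic Bellman equations \cite{KrBook,Saf}. There is $\gamma\in(0,1)$, depending on $d$ and $K$, such that for $\|g\|_{\cC^1}\le1$ and $\alpha\in(0,1]$ the function $V_\alpha^g$ is a $\cC^{2,\gamma}$ solution of $\cH^gu=\alpha u$, and
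\begin{equation}\label{reg}
\|\nabla V^g_\alpha\|_{1,\gamma;x}\le C\Bigl(1+\osc_{B_2(x)}V^g_\alpha\Bigr),\qquad C=C(d,K,\gamma).
\end{equation}
This is the interior $\cC^{2,\gamma}$ estimate applied to $V_\alpha^g-V_\alpha^g(x)$, which solves the Bellman equation with the bounded Lipschitz cost $c-\alpha V_\alpha^g(x)$. If $\sigma$ does not depend on $\zeta$, the linear $L^p$ and Schauder estimates \cite{GT} allow any $\gamma\in(0,1)$. We fix such a $\gamma$.

The second is the Krylov--Safonov Harnack inequality \cite[Theorems 9.20 and 9.22]{GT}. Let $L$ be a linear uniformly elliptic operator with bounded measurable coefficients. If $0\le u\in\cC^2(\Rd)$, then $\sup_{B_R}u\le C_R(\inf_{B_R}u+\|Lu\|_\infty)$, where $C_R$ depends only on $R$, $d$ and the bounds for $L$.

\subsection*{Approximating Controlled Markov Chains}
A \emph{scheme} consists of a step $h\in(0,1]$ and a Borel kernel $Q(\D y|x,\zeta)$ on $\Rd$. We write $Q_\zeta\phi(x)=\int\phi(y)\,Q(\D y|x,\zeta)$. We require that the increment $\Delta=y-x$ satisfy, for all $x$ and $\zeta$,
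\begin{equation}\label{cons}
|\Exp\Delta-hb(x,\zeta)|+\bigl|\tfrac12\Exp\Delta\Delta^{\mathsf T}-ha(x,\zeta)\bigr|\le\eta h,\qquad
\Exp e^{|\Delta|/\sqrt h}\le K_1 .
\end{equation}
This is a uniform version of local consistency. The Euler scheme satisfies it. So do lattice chains with a fixed time step and jumps of size $O(\sqrt h)$ that match the two moments, when they are defined on every translate of the lattice.

The \emph{sampled chain} of \cite{PY} has the kernel $\cT_h(\cdot|x,\zeta)$, the law of $X_h$ under the constant action $\zeta$. It satisfies \eqref{cons} with $\eta=O(\sqrt h)$ and $K_1=K_1(d,K)$. The \emph{error} of a scheme is
\[
\delta=\begin{cases}\sqrt h&\text{if $Q=\cT_h$ and $\sigma$ does not depend on $\zeta$},\\
\eta+h^{\gamma/2}&\text{otherwise.}\end{cases}
\]
Thus $h\le\sqrt h\le\delta$. A sequence of schemes is \emph{consistent} if $\delta\to0$ and $K_1$ is fixed. Unless stated otherwise, constants $C$ depend only on $d,K,K_1,\gamma$.

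Let $(Y_k,\zeta_k)$ be the states and actions of the chain started at $x$. Taking infima over history-dependent randomized policies, we set
\[
V^Q_\alpha(x)=\inf\Exp\sum_{k\ge0}e^{-\alpha kh}h\,c(Y_k,\zeta_k),\qquad
\cE^*_Q(x)=\inf\limsup_{n\to\infty}\frac1n\Exp\sum_{k<n}c(Y_k,\zeta_k).
\]
A policy of the sampled chain defines the \emph{held control} $U_t=\zeta_k$ for $kh\le t<(k+1)h$. Since $\Exp|X_t-X_{kh}|\le C\sqrt h$ on this interval,
\begin{equation}\label{hold}
\begin{minipage}{0.85\textwidth}
the average costs of a policy and of its held control differ by at most $C\sqrt h$, and so do their normalized discounted costs.
\end{minipage}
\end{equation}

\section{Supporting Results}
We will often use the following \emph{minimum principle}. If $\phi\in\cC^2(\Rd)$ is bounded below, there are points $x_j$ with
\begin{equation}\label{minp}
\phi(x_j)\to\inf\phi,\qquad\liminf_j\min_\zeta\cL_\zeta\phi(x_j)\ge0 .
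\end{equation}
Indeed, let $x_j$ minimize $\phi+\jx/j$. The same holds for the perturbed models.

Applied to a difference, \eqref{minp} gives the comparison principle for bounded classical sub- and supersolutions of $\cH^gu=\alpha u$. Since \eqref{reg} gives $|\nabla V_\alpha^g|\le C/\alpha$, comparison yields
\begin{equation}\label{lip}
\|V_\alpha^g-V_\alpha^{g'}\|_\infty\le C\alpha^{-2}\|g-g'\|_\infty\qquad\text{if }\|g\|_{\cC^1},\|g'\|_{\cC^1}\le1.
\end{equation}

Call a pair of functions $(\phi,w)$ \emph{$M$-tame} if $w\ge1$, $\log w$ is $M$-Lipschitz, and
\[
\|\nabla\phi\|_{1,\gamma;x}\le Mw(x)\qquad\text{for all }x.
\]
The next theorem produces sub- and supersolutions with a margin proportional to their own derivatives.

\begin{theorem}\label{Tstrict}
Assume {\rm(A1)--(A2)}. There are constants $M$, $\eps_0\le1$ and $A_0,A_1,\dots$, depending only on $d,K,\gamma$, with the following property. Set
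\[
\cP_\eps=\{g\in\cC_b^\infty:\ \|g\|_{\cC^k}\le A_k\eps\text{ for all }k\}.
\]
For all $\alpha\in(0,1]$ and $\eps\in(0,\eps_0]$ there are $g_\pm\in\cP_\eps$ and bounded $M$-tame pairs $(\phi_\pm,w_\pm)$ such that
\begin{gather}
\cH\phi_+\le\alpha\phi_+-\eps(w_+-1),\qquad \cH\phi_-\ge\alpha\phi_-+\eps(w_--1),\label{strict}\\
V_\alpha^{g_-}\le\phi_-\le V_\alpha\le\phi_+\le V_\alpha^{g_+}.\label{order}
\end{gather}
\end{theorem}

\begin{proof}
\textbf{Step-1: A local size for the gradient.}
Let $N=2K^3$. For $\|g\|_{\cC^1}\le1$ put $u=V_\alpha^g$ and
\[
m(x)=\max\Bigl\{1,\ \sup_y e^{-2N|x-y|}|\nabla u(y)|\Bigr\},\qquad \theta=(2|\nabla u|-m)_+ .
\]
Then $m$ is bounded, $\log m$ is $2N$-Lipschitz, $|\nabla u|\le m$ and $0\le\theta\le m$. The oscillation of $u$ on $B_2(x)$ is at most $4e^{4N}m(x)$. Hence \eqref{reg} gives
\begin{equation}\label{um}
\|\nabla u\|_{1,\gamma;x}\le C_0m(x),
\end{equation}
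with $C_0$ independent of $\alpha$ and $g$. Fix $r_0\in(0,1)$ with $C_0r_0\le\frac18$ and $e^{2Nr_0}\le\frac76$. Then
\begin{equation}\label{near}
|\nabla u(x)-\nabla u(y)|\le\tfrac18m(y),\quad m(x)\le\tfrac76m(y)\qquad\text{if }|x-y|\le r_0 .
\end{equation}
Let $\chi$ be a smooth probability density that is positive on $B_{r_0}$ and zero elsewhere. Put $A_k=8\sum_{j\le k}\|\nabla^j\chi\|_{L^1}$ and $\eps_0=1/A_1$. Every $g\in\cP_{\eps_0}$ then satisfies $\|g\|_{\cC^1}\le1$.

\textbf{Step-2: The perturbation.}
Fix a sign and define
\[
\Gamma(g)=\pm8\eps\,\chi*\frac{\theta\,\nabla u}{m^2},\qquad g\in\cP_\eps .
\]
Since $|\theta\nabla u|\le m^2$, the map $\Gamma$ sends $\cP_\eps$ into itself. This set is convex, and it is compact for locally uniform convergence.

We check that $\Gamma$ is continuous. Let $g_n\to g$. The functions $u_n=V_\alpha^{g_n}$ are bounded in $\cC^{2,\gamma}(\Rd)$, since $\alpha$ is fixed. Each of their limit points in $\cC^2_{\rm loc}$ is a bounded solution of $\cH^gu=\alpha u$, so it equals $V_\alpha^g$. Thus $\nabla u_n\to\nabla u$ boundedly and locally uniformly. The same follows for $m_n$ and for $\Gamma(g_n)$.

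By the Schauder--Tychonoff theorem, $\Gamma$ has a fixed point $g=g_\pm$. From now on $u,m,\theta$ refer to it. If $\theta(y)>0$, then $|\nabla u(y)|>m(y)/2$. By \eqref{near}, we then have $\nabla u(y)\cdot\nabla u(x)\ge m(y)^2/8$ for $|x-y|\le r_0$. Therefore
\begin{equation}\label{gain}
\pm g\cdot\nabla u\ge\eps\,\chi*\theta .
\end{equation}

\textbf{Step-3: A barrier.}
Let $\psi_0(x)=|x|^{-N}e^{-N|x|}=e^{-f(|x|)}$, so that $f'(s)=N(1+1/s)$ and $f''<0$. Let $A\ge K^{-1}I$, $\Tr A\le K^2$ and $|\beta|\le K$. For $s=|x|>0$,
\[
\frac{\Tr(A\nabla^2\psi_0)+\beta\cdot\nabla\psi_0}{\psi_0}\ge f'(s)\Bigl(\frac{f'(s)}K-\frac{K^2}s-K\Bigr)\ge NK^2\ge2 .
\]
Change $\psi_0$ inside $B_{r_0/2}$ to make it smooth and positive, and multiply it by a small constant. Since $\chi$ is bounded away from zero on $B_{r_0/2}$, we obtain $\psi$ with
\[
\Tr(A\nabla^2\psi)+\beta\cdot\nabla\psi\ge2\psi-\chi\quad\text{on }\Rd
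\]
for all such $A,\beta$. Moreover $\psi\ge C^{-1}e^{-2N|x|}$ and $|\nabla^j\psi|\le C\psi$ for $j\le3$. Hence the bounded function $z=\psi*\theta\ge0$ satisfies
\begin{equation}\label{z}
\cL_\zeta z\ge2z-\chi*\theta\quad\text{for all }\zeta,\qquad|\nabla^jz|\le Cz\quad(j\le3).
\end{equation}

We claim that
\begin{equation}\label{mz}
m\le C(1+z).
\end{equation}
Suppose $m(x)>1$. Since $\nabla u$ is bounded, $m(x)=e^{-2N|x-y|}|\nabla u(y)|$ for some $y$. Then $m(y)\le e^{2N|x-y|}m(x)=|\nabla u(y)|$, so $m(y)=|\nabla u(y)|$. By \eqref{near},
\[
\theta\ge(\tfrac74-\tfrac76)\,m(y)\ge\tfrac12m(y)\quad\text{on }B_{r_0}(y).
\]
It follows that $z(x)\ge C^{-1}e^{-2N|x-y|}m(y)=C^{-1}m(x)$, which proves \eqref{mz}.

\textbf{Step-4: Conclusion.}
Put $\phi_\pm=u\mp\eps z$ and $w_\pm=1+z$. This pair is $M$-tame by \eqref{um}, \eqref{z} and \eqref{mz}. For the upper sign, the equation $\cH u=\alpha u-g\cdot\nabla u$ together with \eqref{gain} and \eqref{z} gives
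\[
\cH\phi_+-\alpha\phi_+\le-g\cdot\nabla u-\eps(2z-\chi*\theta)+\alpha\eps z\le-\eps z .
\]
For the lower sign,
\[
\cH\phi_--\alpha\phi_-\ge-g\cdot\nabla u+\eps(2z-\chi*\theta)-\alpha\eps z\ge\eps z .
\]
This is \eqref{strict}. The outer inequalities in \eqref{order} hold because $z\ge0$, and the inner ones follow by comparison.
\end{proof}

The next lemma transfers differential inequalities to the chain.

\begin{lemma}\label{Ltrans}
There are $C_*\ge1$ and $h_*>0$, depending only on $d,K,K_1,\gamma$, such that the following holds for every scheme with $h\le h_*$. Let $(\phi,w)$ be $M$-tame, and let $F=s\phi+tw+\mathrm{const}$ with $|s|,|t|\le1$.
\begin{itemize}
\item[(i)] If $\cH\phi\le F$, there is a Borel map $v:\Rd\to\Act$ such that
\[
Q_\zeta\phi-\phi+hc(\cdot,\zeta)\le h(F+C_*\delta w)\quad\text{at each $x$, for }\zeta=v(x).
\]
\item[(ii)] If $\cH\phi\ge F$, then $Q_\zeta\phi-\phi+hc(\cdot,\zeta)\ge h(F-C_*\delta w)$ for all $\zeta$.
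\end{itemize}
\end{lemma}

\begin{proof}
Choose $h_*$ so that $M\sqrt{h_*}\le\frac12$. Let $G(x,\zeta)=\cL_\zeta\phi(x)+c(x,\zeta)-\cH\phi(x)\ge0$, and choose a Borel $v$ with $G(x,v(x))=0$.

By tameness, the second order Taylor remainder of $\phi$ at $x$ is at most $Cw(x)e^{M|\Delta|}|\Delta|^{2+\gamma}$. So \eqref{cons} gives
\[
|Q_\zeta\phi-\phi-h\cL_\zeta\phi|\le Ch(\eta+h^{\gamma/2})w .
\]
Both assertions follow when $\delta=\eta+h^{\gamma/2}$.

Now let $Q=\cT_h$ and let $\sigma$ be independent of $\zeta$. Then $G$ contains no second derivatives of $\phi$. Hence each of $G(\cdot,\zeta)$, $F$ and $c(\cdot,\zeta)$ changes by at most $Cw(x)e^{M|y-x|}|y-x|$ between $x$ and $y$. By It\^o's formula,
\[
Q_\zeta\phi(x)-\phi(x)=\Exp\int_0^h\bigl[\cH\phi(X_r)+G(X_r,\zeta)-c(X_r,\zeta)\bigr]\D r .
\]
Bound $\cH\phi$ by $F$ and then replace $X_r$ by $x$. The replacement costs at most $Ch^{3/2}w(x)$, which gives both assertions with $\delta=\sqrt h$.
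\end{proof}

In the rest of the paper we set
\[
\eps=C_*\delta,
\]
and we call $\delta$ \emph{small} if $\delta\le\min\{\eps_0/C_*,\sqrt{h_*}\}$.

Our two examples use the fact that a held action cannot track a function of the state. Let $\omega(x)=(\cos x_1,\sin x_1)$.

\begin{lemma}\label{Lmiss}
Let $\D X_t=\beta_t\,\D t+\sqrt2\,\D W_t$ with $X_0=x$ and $|\beta_t|\le K$. There is $\kappa=\kappa(d,K)\in(0,1]$ such that, for all $s\in(0,1]$ and $\xi\in\RR^2$,
\[
\mathbb P\bigl(|X_s-x|\le1,\ |\xi-\omega(X_s)|\ge\sqrt s/8\bigr)\ge\kappa .
\]
\end{lemma}

\begin{proof}
Let $D_\pm$ be the balls of radius $\sqrt s/4$ centered at $x\pm(\sqrt s/2,0,\dots,0)$. The sets $\omega(D_+)$ and $\omega(D_-)$ are at least $\sqrt s/4$ apart, so one of them is at least $\sqrt s/8$ from $\xi$. When $\beta=0$, the probability $\kappa_0$ that $X_s\in D_\pm$ depends only on $d$. In general it is at least $\kappa_0^2e^{-K^2}$, by Girsanov's theorem and the Cauchy--Schwarz inequality.
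\end{proof}

\section{Analysis of Discounted Cost Criterion}
We can now prove the backward error estimate.

\begin{theorem}\label{Tback}
Assume {\rm(A1)--(A2)}, and let $Q$ be a scheme with small error $\delta$. For every $\alpha\in(0,1]$ there are $g_\pm\in\cP_{C_*\delta}$ such that
\begin{equation}\label{sand}
\alpha V_\alpha^{g_-}-C\delta\ \le\ \alpha V_\alpha^Q\ \le\ \alpha V_\alpha^{g_+}+C\delta\qquad\text{on }\Rd .
\end{equation}
Consequently, for each $x$, the number $V_\alpha^Q(x)$ is exactly the optimal cost at $x$ of a diffusion problem with drift $b+g$ and running cost $c+c'$, where $g\in\cP_{C_*\delta}$ and $c'$ is a constant with $|c'|\le C\delta$. The constants do not depend on $\alpha$ or $x$.
\end{theorem}

\begin{proof}
Take $g_\pm$ and $(\phi_\pm,w_\pm)$ from Theorem~\ref{Tstrict}. Apply Lemma~\ref{Ltrans} with $F=\alpha\phi_\pm\mp\eps(w_\pm-1)$. The terms containing $w_\pm$ cancel, and we get
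\begin{align}
Q_\zeta\phi_++hc(\cdot,\zeta)&\le(1+\alpha h)\phi_++\eps h&&\text{for }\zeta=v(x),\notag\\
Q_\zeta\phi_-+hc(\cdot,\zeta)&\ge(1+\alpha h)\phi_--\eps h&&\text{for all }\zeta.\label{dsub}
\end{align}
Multiply these by $e^{-\alpha h}$. We have $0\le\alpha\phi_\pm\le K$ by \eqref{order}, and $|e^{-\alpha h}(1+\alpha h)-1|\le\alpha^2h^2$. Since $h\le\delta$, for the same choices of $\zeta$,
\[
hc+e^{-\alpha h}Q_\zeta\phi_+\le\phi_++C\delta h,\qquad
hc+e^{-\alpha h}Q_\zeta\phi_-\ge\phi_--C\delta h .
\]
Iterate the first inequality along the policy $v$ and the second along an arbitrary policy. As $h/(1-e^{-\alpha h})\le2/\alpha$, we obtain
\[
\phi_--C\delta/\alpha\le V_\alpha^Q\le\phi_++C\delta/\alpha .
\]
Now \eqref{order} gives \eqref{sand}.

By \eqref{lip}, $V_\alpha^g(x)$ is continuous along the segment from $g_-$ to $g_+$. Some $g$ on this segment therefore satisfies $\alpha|V_\alpha^Q(x)-V_\alpha^g(x)|\le C\delta$. Take $c'=\alpha(V_\alpha^Q(x)-V_\alpha^g(x))$.
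\end{proof}

Uniform convergence in the discount rate is thus a property of the diffusion problem itself.

\begin{theorem}\label{TequivD}
Assume {\rm(A1)--(A2)} and fix $x\in\Rd$. The following are equivalent.
\begin{itemize}
\item[(i)] $\sup_{\alpha\in(0,1]}\alpha|V_\alpha^g(x)-V_\alpha(x)|\to0$ as $g\to0$ in $\cC_b^\infty$.
\item[(ii)] $\sup_{\alpha\in(0,1]}\alpha|V_\alpha^{Q_n}(x)-V_\alpha(x)|\to0$ for every consistent sequence $(Q_n)$.
\end{itemize}
\end{theorem}

\begin{proof}
Each neighborhood of $0$ in $\cC_b^\infty$ contains $\cP_\eps$ for small $\eps$. So (i) implies (ii) by \eqref{sand}.

If (i) fails, there are $g_n\to0$, $\alpha_n$ and $\tau>0$ with $\alpha_n|V_{\alpha_n}^{g_n}(x)-V_{\alpha_n}(x)|\ge2\tau$. Let $Q_n$ be the Euler scheme for the drift $b+g_n$. By \eqref{sand} and \eqref{lip} for that model, we can choose its step $h_n\le1/n$ so that $\alpha_n|V_{\alpha_n}^{Q_n}(x)-V_{\alpha_n}^{g_n}(x)|\le\tau$. For the original model, $Q_n$ satisfies \eqref{cons} with $\eta\le\|g_n\|_\infty+Ch_n$. So $(Q_n)$ is consistent and violates (ii).
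\end{proof}

If the control can push in every direction, averaging over its strength gives a forward error bound with no further hypothesis.

\begin{corollary}\label{Cbud}
Assume {\rm(A1)--(A2)}. Let $\Act$ be the closed unit ball of $\Rd$, let $b=b_0(x)+\lambda\zeta$, and let $\sigma,c$ be independent of $\zeta$. Indicating the dependence on $\lambda$, we have, for all $x\in\Rd$ and $\alpha,h\in(0,1]$,
\[
\int_0^1\alpha\bigl|V_\alpha^{\cT_h}(x;\lambda)-V_\alpha(x;\lambda)\bigr|\,\D\lambda\le C\sqrt h .
\]
\end{corollary}

\begin{proof}
The integrand is at most $2K$, so we may assume that $\delta=\sqrt h$ is small. Let $s=A_0\eps\le\lambda$ and $g\in\cP_\eps$. At each point, the ball of available drifts in the perturbed model contains that of the unperturbed model $\lambda-s$ and is contained in that of $\lambda+s$. Hence
\[
V_\alpha(x;\lambda+s)\le V_\alpha^g(x;\lambda)\le V_\alpha(x;\lambda-s).
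\]
By \eqref{sand}, the integrand is at most $\alpha V_\alpha(x;\lambda-s)-\alpha V_\alpha(x;\lambda+s)+C\sqrt h$. The integral of this over $[s,1]$ is at most $2sK+C\sqrt h$, and $[0,s]$ contributes at most $2sK$.
\end{proof}

The size $\sqrt h$ of the perturbation cannot be reduced.

\begin{theorem}\label{Tsharp}
There is $\tau>0$ such that for each $h\in(0,1]$ some model with $d=1$, $K=2$ and constant $\sigma$ satisfies
\[
\lim_{\alpha\to0}\alpha V_\alpha^{\cT_h}(0)=1,\qquad
\lim_{\alpha\to0}\ \sup_{\|g\|_\infty\le\tau\sqrt h/2}\alpha V_\alpha^g(0)=0 .
\]
\end{theorem}

\begin{proof}
Let $\tau=\kappa/24$, with $\kappa$ from Lemma~\ref{Lmiss}. Let $\Act$ be the closed unit disc, and take
\[
\sigma=\sqrt2,\qquad b=|\zeta-\omega(x)|-\tau\sqrt h,\qquad c=\min\{1,x_+\}.
\]
By the lemma, each increment of the sampled chain has conditional mean at least $(\kappa/12-\tau)h^{3/2}=\tau h^{3/2}$. The conditional variances are bounded. By Chebyshev's inequality, $\mathbb P(Y_k\le1)\to0$ uniformly over policies, which gives the first limit.

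In each perturbed model, the feedback $\zeta=\omega(x)$ gives a drift of at most $-\tau\sqrt h/2$. So $\mathbb P(X_t\ge0)\to0$ uniformly in $g$, which gives the second limit.
\end{proof}

\section{Analysis of Ergodic Cost}
Put $\rho_\alpha(g)=\alpha\inf_xV_\alpha^g(x)$. The following lemma is the vanishing discount argument for near-monotone costs \cite{ABG}, with a varying drift.

\begin{lemma}\label{Lvd}
Assume {\rm(A1)--(A2)}. All perturbations in {\rm(i)--(iii)} belong to $\cC_b^\infty$ and have $\cC^1$ norm at most $1$.
\begin{itemize}
\item[(i)] $\rho_\alpha(g)\le\cE^*(g)$.
\item[(ii)] Let $\alpha_n\to0$, let $g_n\to g$ locally uniformly, and let $\rho_{\alpha_n}(g_n)\to\rho<c_\infty$. Then $\cH^gu=\rho$ has a nonnegative $\cC^2$ solution, and $\cE^*(g)\le\rho$.
\item[(iii)] If $q<\min\{\cE^*(g),c_\infty\}$, then $\rho_\alpha(g)>q$ for all small $\alpha$.
\item[(iv)] The map $g\mapsto\min\{\cE^*(g),c_\infty\}$ is lower semicontinuous on $\cC_b^\infty$.
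\end{itemize}
\end{lemma}

\begin{proof}
(i) The bounded function $V_\alpha^g$ satisfies $\cH^gV_\alpha^g\ge\rho_\alpha(g)$. Apply It\^o's formula and divide by $T$.

(ii) Fix $q\in(\rho,c_\infty)$ and $R$ such that $c\ge q$ outside $B_R$. Let $u_n=V_{\alpha_n}^{g_n}$. At the points $x_j$ given by \eqref{minp} for $u_n$, the Bellman equation yields $\min_\zeta c(x_j,\zeta)\le\rho_{\alpha_n}(g_n)+o(1)$. So for large $n$, $u_n$ attains its infimum in $\bar B_R$.

With a minimizing selector inserted, $u_n-\inf u_n$ solves a linear equation whose right side is bounded by $K$. The Harnack inequality bounds it locally, uniformly in $n$. By \eqref{reg}, a subsequence converges in $\cC^2_{\rm loc}$ to some $u\ge0$ with $\cH^gu=\rho$.

Let $\tau>0$. Choose an action that attains the minimum in $\cH^gu$ at the current state. Keep it until $\cL_\zeta u+g\cdot\nabla u+c$ reaches $\rho+\tau$, and then repeat. The switching times do not accumulate, because paths are continuous and this expression is locally uniformly continuous in $(x,\zeta)$. It\^o's formula, localization and Fatou's lemma give
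\begin{equation}\label{ver}
\Exp\int_0^Tc(X_t,U_t)\,\D t+\Exp u(X_T)\le u(x)+(\rho+\tau)T .
\end{equation}
Since $u\ge0$ and $\tau$ is arbitrary, $\cE^*(g)\le\rho$.

(iii) Otherwise (ii), with $g_n=g$, would give $\cE^*(g)\le q$.

(iv) Replacing $b$ by $b+g$, we may work at $g=0$. For $q<\min\{\cE^*,c_\infty\}$, fix $\alpha$ with $\rho_\alpha(0)>q$. By (i) and \eqref{lip}, $\cE^*(g)\ge\rho_\alpha(g)>q$ for all $g$ near $0$.
\end{proof}

\begin{theorem}\label{Terg}
Assume {\rm(A1)--(A2)} and near-monotonicity. Let $Q$ be a scheme with small error $\delta$, and let $\eps=C_*\delta$. Then, for all $x$,
\[
\cE_Q^*(x)\ge\inf_{g\in\cP_\eps}\cE^*(g)-\eps .
\]
If $q:=\sup_{g\in\cP_\eps}\cE^*(g)<c_\infty$, then also $\cE_Q^*(x)\le q+\eps$ for all $x$. This upper bound is achieved by a single stationary policy.
\end{theorem}

\begin{proof}
For each $\alpha$, take $g_\pm^\alpha$ and $(\phi_\pm^\alpha,w_\pm^\alpha)$ from Theorem~\ref{Tstrict}.

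\textbf{Step-1: Lower bound.}
Sum \eqref{dsub} along an arbitrary policy. Since $\phi_-^\alpha$ is bounded and $\alpha\phi_-^\alpha\ge\rho_\alpha(g_-^\alpha)$, we get $\cE_Q^*(x)\ge\rho_\alpha(g_-^\alpha)-\eps$. By \eqref{order} and Lemma~\ref{Lvd}(i),
\[
\rho_\alpha(g_-^\alpha)\le\rho_\alpha(0)\le\cE^*<c_\infty .
\]
Choose $\alpha_n\to0$ along which $g_-^{\alpha_n}$ converges locally uniformly to some $g\in\cP_\eps$ and $\rho_{\alpha_n}(g_-^{\alpha_n})$ converges. Lemma~\ref{Lvd}(ii) gives $\cE^*(g)\le\cE_Q^*(x)+\eps$.

\textbf{Step-2: Upper bound.}
By \eqref{order} and Lemma~\ref{Lvd}(i), $\alpha\inf\phi_+^\alpha\le q<c_\infty$. Also $\cH\phi_+^\alpha\le\alpha\phi_+^\alpha$. The minimum principle then shows, as in Lemma~\ref{Lvd}(ii), that $\phi_+^\alpha$ attains its infimum at a point $x_\alpha$ of a ball independent of $\alpha$.

At this point $\cH\phi_+^\alpha\ge0$, so \eqref{strict} gives $w_+^\alpha(x_\alpha)\le1+q/\eps$. Tameness now bounds $w_+^\alpha$ and $\phi_+^\alpha-\phi_+^\alpha(x_\alpha)$ locally in $\cC^{0,1}$ and $\cC^{2,\gamma}$ respectively, uniformly in $\alpha$. Along a sequence $\alpha\to0$ they converge to $w$ and $\phi$, where $(\phi,w)$ is $M$-tame and
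\[
\phi\ge0,\qquad\cH\phi\le q-\eps(w-1).
\]
Lemma~\ref{Ltrans}(i) gives a Borel $v$ with $Q_\zeta\phi-\phi+hc(\cdot,\zeta)\le h(q+\eps)$ for $\zeta=v(x)$. Sum this along the chain and use $\phi\ge0$.
\end{proof}

We also need a simpler bound. By \eqref{reg}, $V_\alpha$ is $M$-tame with a constant weight $w=C/\alpha$. Summing the inequality of Lemma~\ref{Ltrans}(ii) with $F=\alpha V_\alpha$, we get, for any model and any scheme with $h\le h_*$,
\begin{equation}\label{easy}
\inf_x\cE_Q^*(x)\ge\rho_\alpha(0)-C\delta/\alpha .
\end{equation}

\begin{theorem}\label{Tequiv}
Assume {\rm(A1)--(A2)} and near-monotonicity. The following are equivalent.
\begin{itemize}
\item[(i)] $\cE^*(g)\to\cE^*$ as $g\to0$ in $\cC_b^\infty$.
\item[(ii)] $\sup_x|\cE_{Q_n}^*(x)-\cE^*|\to0$ for every consistent sequence $(Q_n)$.
\end{itemize}
Suppose they hold, and let $U^h$ be the held control of a policy that is optimal up to $o(1)$ for the sampled chain started at $x$. Then $\cE(x,U^h)\to\cE^*$ as $h\to0$.
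\end{theorem}

\begin{proof}
Under (i), both bounds of Theorem~\ref{Terg} apply for small $\delta$ and tend to $\cE^*$. This gives (ii), and \eqref{hold} gives the last assertion.

Suppose (i) fails. By Lemma~\ref{Lvd}(iv), there are $q\in(\cE^*,c_\infty)$ and $g_n\to0$ with $\cE^*(g_n)>q$. By Lemma~\ref{Lvd}(iii), $\rho_{\alpha_n}(g_n)>q$ for some $\alpha_n$. Let $Q_n$ be the Euler scheme for the drift $b+g_n$. By \eqref{easy} for that model, its step $h_n\le1/n$ can be chosen so that $\cE_{Q_n}^*\ge q$. As in Theorem~\ref{TequivD}, $(Q_n)$ is consistent for the original model. So (ii) fails.
\end{proof}

Necessity in this theorem refers to the class of all consistent schemes. For the sampled chain alone we claim only sufficiency. We next show that the condition is typical.

\begin{theorem}\label{Tgen}
Assume {\rm(A1)--(A2)}. There is a dense $G_\delta$ set $\mathcal G\subset\cC_b^\infty$ with the following property. For $g\in\mathcal G$, the model with drift $b+g$ satisfies Theorem~\ref{Tequiv}{\rm(ii)} whenever it is near-monotone. If $c_\infty=\sup c$, it satisfies Theorem~\ref{Tequiv}{\rm(ii)} for every $g\in\mathcal G$.
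\end{theorem}

\begin{proof}
The continuity points of a bounded lower semicontinuous function on a complete metric space form a dense $G_\delta$ set. Let $\mathcal G$ be this set for $\min\{\cE^*(\cdot),c_\infty\}$. If $g\in\mathcal G$ and $\cE^*(g)<c_\infty$, then $\cE^*(\cdot)$ is continuous at $g$, and Theorem~\ref{Tequiv} applies.

In the remaining case, $\cE^*(g)=c_\infty=\sup c$. Then $\cE^*_{Q_n}\le\cE^*(g)$ trivially. The matching lower bound follows from \eqref{easy} and Lemma~\ref{Lvd}(iii) for the model with drift $b+g$.
\end{proof}

The following criterion can be checked on the coefficients. It asks for only one good action at each distant point.

\begin{theorem}\label{Tin}
Assume {\rm(A1)--(A2)}, near-monotonicity, and
\[
\limsup_{|x|\to\infty}\ \min_\zeta\frac{b(x,\zeta)\cdot x}{|x|}<0 .
\]
Then conditions {\rm(i)} and {\rm(ii)} of Theorem~\ref{Tequiv} hold.
\end{theorem}

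\begin{proof}
In this proof constants may depend on the model. If (i) fails, Lemma~\ref{Lvd} gives $q>\cE^*$, $g_n\to0$ and $\alpha_n\to0$ such that $u_n=V_{\alpha_n}^{g_n}$ satisfies $\cH^{g_n}u_n\ge q$.

\textbf{Step-1.}
Let $\Psi=\Lambda\jx$. For large $\Lambda$ and $n$, we have $\cH^{g_n}\Psi<0$ outside a fixed ball. At a minimum point $x_n$ of $\Psi-u_n$ we have $\cH^{g_n}\Psi\ge\cH^{g_n}u_n\ge0$, so $x_n$ lies in that ball. Apply the Harnack inequality to $\Psi-u_n-\min(\Psi-u_n)$, and then \eqref{reg}. A subsequence of $u_n-u_n(x_n)$ converges in $\cC^2_{\rm loc}$ to some $\bar u$ with
\[
\cH\bar u\ge q,\qquad\bar u\le\Psi .
\]

\textbf{Step-2.}
By Lemma~\ref{Lvd}(i)--(ii), there is $u\ge0$ with $\cH u=\cE^*$. Choose $\tau_0>0$ and $R$ such that $c\ge\cE^*+2\tau_0$ outside $B_R$. Let $\ell_j=\tau_1j\tanh(\jx/j)$, where $\tau_1>0$ is so small that $|\cL_\zeta\ell_j|\le\tau_0$ for all $\zeta$ and $j\ge1$. Then $\min_\zeta\cL_\zeta(u-\ell_j)\le-\tau_0$ outside $B_R$. By \eqref{minp}, $u-\ell_j$ attains its infimum in $\bar B_R$. Letting $j\to\infty$ gives $\Psi\le C(1+u)$.

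\textbf{Step-3.}
Take the control in \eqref{ver}, with $g=0$ and $\rho=\cE^*$. Its average cost is at least $\cE^*$, so $\liminf_T\Exp u(X_T)/T\le\tau$. It\^o's formula for $\bar u$, with localization, gives
\[
\Exp\int_0^Tc(X_t,U_t)\,\D t\ge qT+\bar u(x)-\Exp\Psi(X_T).
\]
By Step-2 and \eqref{ver}, $\cE^*+\tau\ge q-C\tau$. This is false for small $\tau$.
\end{proof}

Finally, near-monotonicity alone is not enough, even for the sampled chain.

\begin{theorem}\label{Tgap}
There is a model with $d=2$, $\sigma=\sqrt2I$, a convex compact $\Act\subset\RR^3$, and $b,c$ bounded together with all their derivatives, such that the following hold for some constant $c_0$.
\begin{itemize}
\item[(i)] $c=c_0+1$ outside a ball.
\item[(ii)] One constant action makes the diffusion positive recurrent, with stationary moments of all orders and stationary cost at most $c_0+\frac12$.
\item[(iii)] $\cE^*\le c_0-1$.
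\item[(iv)] For every $h\in(0,1]$, every $x$ and every held control $U$, we have $\cE(x,U)\ge c_0$.
\end{itemize}
In particular, the model is near-monotone and $\liminf_{h\to0}\inf_x\cE_{\cT_h}^*(x)\ge\cE^*+1$.
\end{theorem}

\section{Appendix}
\noindent\textbf{Proof of Theorem~\ref{Tgap}.}
We build a subsolution $\Phi$ of the ergodic Bellman equation at a level above $\cE^*$. It grows too fast to bound the cost of continuous feedback, but it does bound the cost of held controls. Extra solutions of this equation for near-monotone costs are studied in \cite{Ar}.

We take $c_0=0$ and allow $c$ to be negative; adding a constant at the end restores $c\ge0$. Constants may depend on the model. Let $(r,\vartheta)$ be polar coordinates, with unit vectors $e_r,e_\vartheta$, and put $\ell=\log r$.

\smallskip
\textbf{Step-1: The drift.}
Let $p$ be a smooth, even, $2\pi$-periodic function with $p=6$ on $[0,\frac\pi4]$, $p=\frac14$ on $[\frac\pi2,\pi]$, and $p'<0$ in between. We take $p=6-e^{-1/(\vartheta-\pi/4)}$ just to the right of $\frac\pi4$. Fix $\nu>0$ with $\nu|p'|\le\frac14$. Let $f$ be smooth and $2\pi$-periodic, with $f=1$ on $[-\frac\pi2,\frac\pi2]$ and with mean value $-2$.

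Choose smooth functions $\Phi,\mu>0$, with $\int\mu=1$, and smooth vector fields $b_1,b_2$, such that for $r\ge2$
\[
\Phi=r^{p(\vartheta)},\qquad\mu=\mu_0\,r^{-4+\cos\vartheta},\qquad
b_1=f(\vartheta)e_r+\frac\nu\ell\,e_\vartheta,\qquad b_2=e_r .
\]
Here $\mu_0>0$ is a constant. Put $b_0=\nabla\log\mu$ and $L_i=\Delta+b_i\cdot\nabla$, where $\Delta$ now denotes the Laplacian. For $\zeta=(\lambda,\xi)\in\Act=[0,1]\times\bar B_1$ define
\[
b(x,\zeta)=(1-\lambda)b_0+\lambda b_1+|\xi-\omega(x)|^2b_2 .
\]
This drift and all its derivatives are bounded. For $r\ge2$,
\begin{align*}
L_0\Phi&=r^{p-2}\bigl[p(p-4+\cos\vartheta)+p''\ell+(p'^2-p'\sin\vartheta)\ell^2\bigr],\\
L_1\Phi&=r^{p-1}\bigl[pf+\nu p'+O(\ell^2/r)\bigr].
\end{align*}
On $\{p\le\frac12\}$ both expressions tend to $0$ as $r\to\infty$. On $\{p\ge\frac12\}$ both are nonnegative for large $r$. For $L_1\Phi$ this holds because $pf+\nu p'\ge\frac14$ there.

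For $L_0\Phi$, note that $-p'\sin\vartheta\ge|p'|/2$. In a neighborhood of $\{p=6\}$ we have $p''^2\le|p'|$ and $p(p-5)\ge1$. There the bracket is at least
\[
1-|p'|^{1/2}\ell+\tfrac12|p'|\ell^2\ge\tfrac12 .
\]
On the rest of $\{p\ge\frac12\}$, $|p'|$ is bounded away from zero, so the term in $\ell^2$ dominates.

Since $\partial_r\Phi\ge\Phi/(4r)$, there is $R_0\ge2$ such that
\begin{equation}\label{LPhi}
\cL_\zeta\Phi\ge-1+|\xi-\omega(x)|^2\,\frac{\Phi}{4\jx}\qquad\text{for $r\ge R_0$ and all }\zeta .
\end{equation}

\textbf{Step-2: The cost.}
Let $\chi_R(x)=\chi_1(r/R)$, where $R\ge R_0$ and $\chi_1$ is smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
\[
c(x,\zeta)=1-\chi_R-\chi_R\,\cL_\zeta\Phi .
\]
Then (i) holds, and $\cL_\zeta\Phi+c=(1-\chi_R)(1+\cL_\zeta\Phi)$.

The smooth feedback $\zeta=(0,\omega(x))$ has generator $L_0$ and invariant density $\mu$. Integrating by parts, its stationary cost is
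\[
\int(1-\chi_R)\,\mu\,\D x+\int\partial_r\chi_R\,\partial_r\Phi\,\mu\,\D x\le1-3\pi\mu_0R .
\]
Here we used that the second integrand is nonpositive and that $\mu\,\partial_r\Phi\ge6\mu_0$ for $|\vartheta|\le\frac\pi4$. By the ergodic theorem, (iii) holds for large $R$.

The constant action $\zeta_0=(1,0)$ has drift $b_1+b_2$. For $A>0$ let
\[
p_0(\vartheta)=A\exp\Bigl(-\nu^{-1}\int_0^\vartheta(f+2)\Bigr).
\]
This function is periodic, and $p_0(f+1)+\nu p_0'=-p_0$. Hence
\[
\cL_{\zeta_0}r^{p_0}=-r^{p_0-1}\bigl(p_0+o(1)\bigr)\qquad\text{as }r\to\infty .
\]
Since $A$ is arbitrary, the Foster--Lyapunov criterion \cite{ABG} gives positive recurrence and an invariant law $\mu'$ with all moments finite. In particular $\int\cL_{\zeta_0}\Phi\,\D\mu'=0$. The stationary cost therefore equals $\int(1-\chi_R)(1+\cL_{\zeta_0}\Phi)\,\D\mu'$, which tends to $0$ as $R\to\infty$. Fix $R$ so that (ii) and (iii) hold.

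\smallskip
\textbf{Step-3: Held controls.}
Fix $h\in(0,1]$. For $n\ge1$ let
\[
\Phi_n=\frac{n\Phi}{n+\Phi},\qquad s_n=\Bigl(1+\frac\Phi n\Bigr)^{-2},\qquad
G_n=\frac{s_n\Phi}{\jx},\qquad D_n=\frac{2s_n|\nabla\Phi|^2}{n+\Phi}.
\]
The function $\Phi_n$ is bounded, and $\cL_\zeta\Phi_n=s_n\cL_\zeta\Phi-D_n$. Since $c=1$ outside a ball, $(1-s_n)c\ge-C/n$. By \eqref{LPhi},
\begin{equation}\label{trunc}
\cL_\zeta\Phi_n+c\ge\tfrac14(1-\chi_R)\,|\xi-\omega|^2G_n-D_n-C/n .
\end{equation}
We have $|\nabla\log\Phi|^2\le C\jx^{-3/2}$. So $\log G_n$ is Lipschitz uniformly in $n$, and $D_n\le C\jx^{-1/2}G_n$.

Start at $x$, hold an action $\zeta$, and take the expected integral of \eqref{trunc} over $[0,h]$. If $|x|\ge2R+1$, the first term on the right contributes at least $C^{-1}h^2G_n(x)$, by Lemma~\ref{Lmiss}. The term $D_n$ contributes at most $Ch\jx^{-1/2}G_n(x)$. So the first term dominates when $|x|\ge R_h$, for some $R_h$ independent of $n$.

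If $|x|\le R_h$, drop the first term and use $D_n\le2|\nabla\Phi|^2/n$, where $\nabla\Phi$ has polynomial growth. In both cases It\^o's formula gives
\[
\Exp\Bigl[\Phi_n(X_h)-\Phi_n(x)+\int_0^hc(X_t,\zeta)\,\D t\Bigr]\ge-\frac{C_h}n ,
\]
with $C_h$ independent of $x$, $\zeta$ and $n$.

Sum this over the sampling intervals. As $\Phi_n$ is bounded, every held control satisfies $\cE(x,U)\ge-C_h/(nh)$. Letting $n\to\infty$ proves (iv). The last assertion of the theorem follows from \eqref{hold}. \qed

\begin{thebibliography}{99}
\bibitem{KD} H. J. Kushner and P. G. Dupuis, \emph{Numerical methods for stochastic control problems in continuous time}, 2nd ed., Springer, 2001.
\bibitem{Kr99} N. V. Krylov, \emph{Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies}, Electron. J. Probab. \textbf{4} (1999), 1--19.
\bibitem{JPR} E. R. Jakobsen, A. Picarelli and C. Reisinger, \emph{Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems}, Electron. Commun. Probab. \textbf{24} (2019), 1--10.
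\bibitem{PZZ} H. Pham, Y. P. Zhang and Y. Zhu, \emph{Discretization error from regularized reinforcement learning to continuous-time stochastic control}, arXiv:2604.21179 (2026).
\bibitem{PY} S. Pradhan and S. Y\"uksel, \emph{Discrete-time approximations of controlled diffusions with infinite horizon discounted and average cost}, arXiv:2502.05596 (2025).
\bibitem{BKPY} E. Bayraktar, A. D. Kara, S. Pradhan and S. Y\"uksel, \emph{Reinforcement learning for discounted and ergodic control of diffusion processes}, arXiv:2603.13155 (2026).
\bibitem{BG} V. S. Borkar and M. K. Ghosh, \emph{Ergodic control of multidimensional diffusions I: The existence results}, SIAM J. Control Optim. \textbf{26} (1988), 112--126.
\bibitem{ABG} A. Arapostathis, V. S. Borkar and M. K. Ghosh, \emph{Ergodic control of diffusion processes}, Cambridge University Press, 2012.
\bibitem{Gr} L. Gr\"une, \emph{Asymptotic behavior of dynamical and control systems under perturbation and discretization}, Lecture Notes in Math. 1783, Springer, 2002.
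\bibitem{CLSS} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, \emph{Asymptotic controllability implies feedback stabilization}, IEEE Trans. Automat. Control \textbf{42} (1997), 1394--1407.
\bibitem{Sh} T. Shardlow, \emph{Modified equations for stochastic differential equations}, BIT \textbf{46} (2006), 111--125.
\bibitem{DF} A. Debussche and E. Faou, \emph{Weak backward error analysis for SDEs}, SIAM J. Numer. Anal. \textbf{50} (2012), 1735--1752.
\bibitem{Kr00} N. V. Krylov, \emph{On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients}, Probab. Theory Related Fields \textbf{117} (2000), 1--16.
\bibitem{RRS} G. O. Roberts, J. S. Rosenthal and P. O. Schwartz, \emph{Convergence properties of perturbed Markov chains}, J. Appl. Probab. \textbf{35} (1998), 1--11.
\bibitem{PYrob} S. Pradhan and S. Y\"uksel, \emph{Robustness of stochastic optimal control to approximate diffusion models under several cost evaluation criteria}, Math. Oper. Res. \textbf{49} (2024).
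\bibitem{LR} P. D. Lax and R. D. Richtmyer, \emph{Survey of the stability of linear finite difference equations}, Comm. Pure Appl. Math. \textbf{9} (1956), 267--293.
\bibitem{KrBook} N. V. Krylov, \emph{Controlled diffusion processes}, Springer, 1980.
\bibitem{Saf} M. V. Safonov, \emph{On the classical solution of nonlinear elliptic equations of second order}, Math. USSR-Izv. \textbf{33} (1989), 597--612.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic partial differential equations of second order}, 2nd ed., Springer, 1983.
\bibitem{Ar} A. Arapostathis, \emph{On the non-uniqueness of solutions to the average cost HJB for controlled diffusions with near-monotone costs}, arXiv:1309.6307 (2013).
\end{thebibliography}
\end{document}
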